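# Optimal convergence rates for Newton-like inertial dynamics with Tikhonov regularization for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space we consider an inertial system with damping $\alpha/t^q$, a Newton-like correction and a Tikhonov term $\epsilon(t)x(t)$. A maximally monotone operator having a zero acts in it through its Yosida approximation of index $\lambda t^{2q}$. For $0<q<1$, $\lambda>1/\alpha^2$ and $\epsilon(t)=a/t^p$, we prove that strong convergence to the zero of minimum norm is guaranteed exactly when $2q<p\le q+1$. For every $p>2q$ we determine the optimal decay exponents of the velocity and of the Yosida residual. All of them exceed the exponents obtained by Boţ, Csetnek and László. In the critical case $p=q+1$ they increase linearly with $a$ up to $a=\alpha(q+1)$ and are constant afterwards. For $p>q+1$ the trajectories converge weakly and, in general, not strongly. We also characterize minimum norm selection for continuous $\epsilon\ge0$ with $t^{2q}\epsilon(t)\to0$. This characterization includes $q=1$, provided $\alpha>1$ and $\lambda>1/(\alpha-1)^2$.

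**Key Words.** monotone inclusion, vanishing damping, Yosida regularization, Tikhonov regularization, strong convergence, optimal rates

**AMS subject classification.** 34G25, 37N40, 47H05, 65K15, 90C25.

## 1 Introduction

### 1.1 The dynamical system and a model result

Throughout, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ is a maximally monotone operator for which the inclusion
$$0\in Ax \tag{1}$$
has a nonempty solution set $S$. We write $x^*$ for the element of minimum norm of the closed convex set $S$, and $A_\mu:=\mu^{-1}(\mathrm{Id}-(\mathrm{Id}+\mu A)^{-1})$ for the Yosida approximation of index $\mu>0$. We use three facts from [7]. One has $v=A_\mu x$ if and only if $v\in A(x-\mu v)$. The operator $A_\mu$ is $\mu$-cocoercive and vanishes exactly on $S$. The graph of $A$ is sequentially closed in the weak$\times$strong topology.

Boţ, Csetnek and László [9] approach (1) through the following system, posed for $t\ge t_0>0$:
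$$\text{(DIN-AVD-TIKH)}\qquad \ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta\dot v(t)+v(t)+\epsilon(t)x(t)=0,\qquad v(t):=A_{\lambda(t)}(x(t)).$$
A *trajectory* is a $C^1$ function $x$ such that $\dot x+\beta v$ is $C^1$ with derivative $-\alpha t^{-q}\dot x-v-\epsilon x$. We will see that $v$ and $\dot x$ are then locally Lipschitz. Statements about their derivatives are meant almost everywhere.

**General assumption:**

- $\beta\ge0$, $0<q\le1$ and $\lambda(t)=\lambda t^{2q}$;
- $\alpha>0$ and $\lambda>1/\alpha^2$ if $q<1$, while $\alpha>1$ and $\lambda>1/(\alpha-1)^2$ if $q=1$;
- $\epsilon:[t_0,+\infty)\to[0,+\infty)$ is continuous and $t^{2q}\epsilon(t)\to0$.

For $0<q<1$ and $\epsilon(t)=a/t^p$, the result of [9, Theorem 1] gives $\|\dot x(t)\|=o(t^{-q})$ and $\|v(t)\|=o(t^{-2q})$ in two ranges. In the range $\max\{(\operatorname{sgn}\beta)(1-q),\frac{3q+1}{2}\}<p<q+1$ the trajectories converge strongly to $x^*$. In the range $q+1<p\le2$, with $a\ge q(1-q)$ if $p=2$, they converge weakly provided $\beta=0$ or $q>\frac12$. For $p=q+1$ that theorem gives boundedness and the corresponding $\mathcal O$ rates, but no convergence.

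Our results for this choice of $\epsilon$ are collected in the next theorem. We put
$$\kappa(\theta):=\frac{1+q}{2}+\theta\,\frac{1-q}{2}.$$

**Theorem 1.** *Let $0<q<1$, $\alpha>0$, $\beta\ge0$, $\lambda>1/\alpha^2$, and $\epsilon(t)=a/t^p$ with $a>0$ and $p>2q$. Every trajectory of* (DIN-AVD-TIKH) *has the following properties as $t\to+\infty$.*

*(i) If $p<q+1$, or if $p=q+1$ and $a\ge\alpha(q+1)$, then $x(t)\to x^*$ strongly, $\|\dot x(t)\|=\mathcal O(t^{-1})$ and $\|v(t)\|=\mathcal O(t^{-p})$. Except possibly when $(p,a)=(q+1,\alpha(q+1))$, one even has $t^pv(t)\to-ax^*$.*

*(ii) If $p=q+1$ and $\theta:=\frac{a}{\alpha(q+1)}<1$, then $x(t)\to x^*$ strongly and*
$$\|\dot x(t)\|=o\big(t^{-\kappa(\theta)}\big),\qquad \|v(t)\|=o\big(t^{-\kappa(\theta)-q}\big).$$

*(iii) If $p>q+1$, then $x(t)$ converges weakly to a point of $S$, and the rates in (ii) hold with $\theta=0$.*

*For each such choice of parameters, none of these exponents can be increased over the class of all $\mathcal H$ and $A$. In (iii) strong convergence can fail. If instead $p\le2q$ and $x^*\ne0$, no trajectory converges strongly to $x^*$.*

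Thus every exponent of [9, Theorem 1] is improved, and $\beta$ plays no part in the conditions. Statement (ii) is the most delicate one. There the constant $a$ enters the exponent, which moves linearly from its value in (iii) to its value in (i).

Theorem 3 settles the question of convergence under the general assumption alone. In particular, it gives strong convergence together with fast rates for the damping $\alpha/t$, a case excluded from [9, Theorem 7]. We make no optimality claim about the rates for $q=1$ or about the lower bound on $\lambda$.

### 1.2 Related works

Letting the Yosida index grow like the inverse square of the damping is an idea of Attouch and Peypouquet [5]. General coefficients were studied in [3], and the Newton-like term was added in [4]. For $\beta=0$ and $\epsilon=0$, Marcavillaca and Roldán [15] recently proved weak convergence under essentially our condition on $\lambda$, and obtained rates under metric subregularity. We assume no error bound.

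For the system $\ddot x+\alpha t^{-q}\dot x+\nabla f(x)+at^{-p}x=0$ with $f$ smooth and convex and $q<1$, László [12] proved strong convergence for $p<q+1$. Li, He and Xiao [13] recently reached $p=q+1$, with the rates $o(t^{-p})$ for the values and $o(t^{-p/2})$ for the velocity. Their energy contains the values of $f$, so it is not available for (1). Like them, we anchor the energy at $x^*$ and not on the Tikhonov curve. The way we then exploit the projection property of $x^*$ follows Cominetti, Peypouquet and Sorin [11] and Maingé [14].

The rates closest to ours concern first-order flows with a fixed operator. For $\dot x+Ax+\frac\theta tx\ni0$, Suh, Park and Ryu [16] obtained the residual rate $\mathcal O(t^{-\min\{\theta,1\}})$. Boţ and Nguyen [10] treated general Tikhonov functions, and they also record the rate $o(t^{-1/2})$ for unregularized cocoercive flows. From [10] we borrow the differentiated energy and the device of writing its source term as a derivative of $\|x\|^2$. Neither mechanism yields the exponent in Theorem 1(ii). We obtain it by comparing a trajectory with a translate of itself, a classical idea in semigroup theory, and then interpolating at a suitable time scale. To our knowledge this exponent is new.

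The function $g$ used below comes from Attouch and Cabot [2]. Reductions of inertial systems by time scaling appear in [1]. Failure of strong convergence for monotone flows goes back to Baillon [6]. Our counterexample uses the Gaussian curve that Bauschke and Tung [8] employed for firmly nonexpansive iterations.

## 2 Weak and strong convergence

We first change the time variable. Let
$$g(t):=\int_t^{+\infty}\exp\Big(-\int_t^r\frac{\alpha}{\sigma^q}\,d\sigma\Big)dr,\qquad s(t):=1+\int_{t_0}^tg(r)\,dr,$$
so that $\dot g=\alpha t^{-q}g-1$. Every function of $t$ is also regarded as a function of $s\ge1$, and a prime denotes $\frac d{ds}=\frac1g\frac d{dt}$. Set
$$m:=g^2,\quad \mu:=\lambda(t),\quad k_1:=1-\beta\frac{\dot g}{g},\quad k_2:=1-\frac{\alpha\beta}{t^q},\quad u:=g\,(\dot x+\beta v),\quad w:=x+u.$$
Since $\dot u=-u/g-gk_2v-g\epsilon x$ and $\dot x=u/g-\beta v$, the system (DIN-AVD-TIKH) is equivalent to
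$$w'=-k_1v-\epsilon x,\qquad u'=-\frac um-k_2v-\epsilon x,\qquad\text{where } x=w-u,\ \ v=A_\mu x. \tag{2}$$
The right-hand side is continuous, and globally Lipschitz in $(w,u)$ locally uniformly in $s$. Hence Cauchy data at any time determine a unique solution on all of $[1,+\infty)$.

Below, $c,C>0$ denote constants that may change from line to line, and $\asymp$ means equality up to such constants. With $\nu:=\frac{2q}{q+1}\in(0,1]$, Lemma A.1 and the general assumption give
$$s\asymp tg\asymp t^{q+1},\qquad m\asymp s^\nu,\qquad \frac\mu m\to L>1,\qquad k_1,k_2\to1,\qquad m\epsilon\to0, \tag{3}$$
$$0\le m',\mu'\le\frac{Cm}s,\qquad |1-k_1|\le\frac{Cm}s,\qquad |k_1'|\le\frac{Cm}{s^2},\qquad |k_2'|\le\frac Cs. \tag{4}$$
Here we used $t^{-1}\le Cm/s$. Note that $\int^{\infty}ds/m=+\infty$, and that $\int^\infty\epsilon\,ds$ is finite exactly when $\int^\infty t^q\epsilon\,dt$ is.

For $h>0$ write $\hat\phi(s):=\phi(s+h)$ and $\Delta\phi:=\hat\phi-\phi$. Since $v\in A(x-\mu v)$, monotonicity gives
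$$\langle\Delta v,\Delta x\rangle\ge\mu\|\Delta v\|^2+\langle\Delta v,(\Delta\mu)\hat v\rangle. \tag{5}$$
So $v$ is locally Lipschitz, and almost everywhere
$$\langle v',x'\rangle\ge\mu\|v'\|^2+\langle v',\mu'v\rangle,\qquad \mu\|v'\|\le\|x'\|+\mu'\|v\|. \tag{6}$$

The next inequality will be applied to the trajectory, to its derivative and to its increments.

**Lemma 2.** *There are $s_1\ge1$ and $c,C>0$, independent of $A$, with the following property. Let $W,U$ be locally absolutely continuous on a subinterval of $[s_1,+\infty)$, let $X:=W-U$, and suppose that almost everywhere*
$$W'=-k_1V-\epsilon X+F_1,\qquad U'=-\frac Um-k_2V-\epsilon X+F_2,\qquad \langle V,X\rangle\ge\mu\|V\|^2+\langle V,F_3\rangle .$$
*Then $E:=\|W\|^2+\|U\|^2$ satisfies*
$$\tfrac12E'+\epsilon E+c\Big(m\|V\|^2+\frac{\|U\|^2}m\Big)\le\langle F_1,W\rangle+C\Big(m\|F_2\|^2+\frac{\|F_3\|^2}m\Big).$$

**Proof.** Take $s_1$ so large that $k_1,k_2\in[\frac12,2]$ for $s\ge s_1$. As $\langle X,W+U\rangle=E-2\|U\|^2$, we have
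$$\tfrac12E'+\epsilon E+\Big[k_1\mu\|V\|^2+(k_1+k_2)\langle V,U\rangle+\frac{1-2m\epsilon}{m}\|U\|^2\Big]\le\langle F_1,W\rangle+\langle F_2,U\rangle-k_1\langle V,F_3\rangle.$$
The bracket is a quadratic form in $(\sqrt m\,V,U/\sqrt m)$. By (3), its matrix tends to $\left(\begin{smallmatrix}L&1\\1&1\end{smallmatrix}\right)$, which is positive definite. After enlarging $s_1$, the bracket is therefore at least $2c(m\|V\|^2+\|U\|^2/m)$. Young's inequality applied to the last two terms completes the proof. ∎

**Theorem 3.** *Under the general assumption, every trajectory of* (DIN-AVD-TIKH) *is bounded, and the following statements hold.*

*(i) (strong convergence) If $\int_{t_0}^{+\infty}t^q\epsilon(t)\,dt=+\infty$, then $x(t)\to x^*$ strongly.*

*(ii) (weak convergence) If $\int_{t_0}^{+\infty}t^q\epsilon(t)\,dt<+\infty$, then $x(t)$ converges weakly to a point of $S$ and $\int_{t_0}^{+\infty}\big(t^q\|\dot x\|^2+t^{3q}\|v\|^2\big)dt<+\infty$. The weak limits of the trajectories form a dense subset of $S$.*

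*(iii) (rates) In both cases $\|\dot x\|=o(t^{-q})$, $\|v\|=o(t^{-2q})$, $\|\dot v\|=o(t^{-3q})$ and $\|\ddot x\|=o(t^{-2q})$.*

*In particular, if $S$ is not a singleton, then all trajectories converge to $x^*$ if and only if $\int_{t_0}^{+\infty}t^q\epsilon(t)\,dt=+\infty$.*

**Proof. Energy functional.** For $z\in S$ let
$$\mathcal E_z:=\|w-z\|^2+\|u\|^2,\qquad R:=m\|v\|^2+\frac{\|u\|^2}m.$$
Lemma 2 with $(W,U,V)=(w-z,u,v)$, $F_1=F_2=-\epsilon z$ and $F_3=0$ gives, for $s\ge s_1$,
$$\tfrac12\mathcal E_z'+\epsilon\mathcal E_z+cR\le\epsilon\big(\langle z,z-w\rangle+Cm\epsilon\|z\|^2\big). \tag{7}$$
Since $2\langle z,z-w\rangle\le\|z\|^2+\mathcal E_z$, it follows that
$$\mathcal E_z'+\epsilon\mathcal E_z+2cR\le C\epsilon\|z\|^2. \tag{8}$$
Hence $\mathcal E_z(s)\le\max\{\mathcal E_z(r),C\|z\|^2\}$ for $s\ge r\ge s_1$. So $w$, $u$ and $x$ are bounded. So is $m\|v\|$, because $\mu\|v\|\le\|x-z\|$.

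We will use the following observation twice. If $r_n\to+\infty$ and $(mR)(r_n)\to0$, then every weak cluster point of $(w(r_n))$ lies in $S$. Indeed, $v\in A(w-u-\mu v)$, and $v$, $u$, $\mu v$ all tend to zero along $(r_n)$.

**Strong convergence.** Fix $\delta>0$. We claim that
$$\epsilon\langle x^*,x^*-w\rangle\le cR+\delta\epsilon\quad\text{for all large } s.$$
Otherwise, along some sequence $r_n\to+\infty$ we have $\epsilon>0$, $\langle x^*,x^*-w\rangle>\delta$ and $R\le C\epsilon$. Then $mR\to0$ along this sequence. A weak cluster point $z$ of $(w(r_n))$ thus belongs to $S$ and satisfies $\langle x^*,x^*-z\rangle\ge\delta$. This contradicts the fact that $x^*$ is the projection of $0$ onto $S$.

By the claim and (7), $\frac12\mathcal E_{x^*}'+\epsilon\mathcal E_{x^*}\le2\delta\epsilon$ for large $s$. If $\int^\infty\epsilon\,ds=+\infty$, Lemma A.2 gives $\mathcal E_{x^*}\to0$, as $\delta$ is arbitrary. Hence $u\to0$, $x\to x^*$ and $\mu v\to0$.

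**Weak convergence.** Let $\int^\infty\epsilon\,ds<+\infty$. By (8), $\mathcal E_z$ has a limit for each $z\in S$, and $\int^\infty R\,ds<+\infty$. The latter gives the integral estimate in (ii).

Put $\psi:=\|\mu v\|^2+\|u\|^2\asymp mR$. By (2), (4) and (6), the quantities $\|u'\|$, $\|x'\|$ and $\|(\mu v)'\|$ are at most $C/m$. So $\psi$ is Lipschitz and integrable as a function of the unbounded variable $\int ds/m$, and therefore $\psi\to0$. Consequently $\|x-z\|$ has a limit for each $z\in S$, and all weak cluster points of $x$ lie in $S$. Lemma A.3 gives weak convergence.

Given $z\in S$ and $r\ge s_1$, consider the trajectory with $w(r)=z$ and $u(r)=0$. By (8), it satisfies $\mathcal E_z\le C\|z\|^2\int_r^\infty\epsilon\,ds$ on $[r,+\infty)$. Its weak limit is therefore as close to $z$ as we wish if $r$ is large.

**Convergence rates.** In both cases $u\to0$ and $\mu v\to0$, which gives the first two rates. By (6),
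$$\|\dot v\|\le C\big(t^{-2q}\|\dot x\|+t^{-1}\|v\|\big). \tag{9}$$
This yields the third rate, and the equation yields the fourth. ∎

**Remark 4.** The hypotheses of [9, Theorem 2] imply those of (ii). Indeed, $8(\alpha-3)\le(\alpha-1)^2$, and a nonincreasing $\epsilon$ with $\int^\infty t^q\epsilon\,dt<+\infty$ satisfies $t^{q+1}\epsilon(t)\to0$. The hypotheses of [9, Theorem 7] imply those of (i). For $q=1$, statement (i) applies for instance to $\epsilon(t)=1/(t^2\ln t)$ with $t_0>1$.

## 3 Fast convergence rates

From now on $q<1$. Then $\nu<1$, so $m/s\to0$ and $m/s^2$ is integrable. We estimate four quantities at once by means of
$$\mathcal R(t):=\|\dot x(t)\|+t^q\|v(t)+\epsilon(t)x(t)\|+t^q\|\ddot x(t)\|+t^{2q}\|\dot v(t)\|.$$

**Theorem 5.** *In addition to the general assumption, let $q<1$ and let $\epsilon$ be of class $C^1$ with $t|\dot\epsilon(t)|\le C\epsilon(t)$. Then every trajectory of* (DIN-AVD-TIKH) *satisfies the following statements.*

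*(i) (slow decay) If $\liminf_{t\to+\infty}t^{q+1}\epsilon(t)>\alpha(q+1)$, then $\mathcal R(t)=\mathcal O(t^{-1})$.*

*(ii) (critical decay) If $\epsilon(t)=a/t^{q+1}$ with $a>0$, and $\theta:=\frac a{\alpha(q+1)}$, then*
$$\mathcal R(t)=\begin{cases}o(t^{-1})&\text{if }\theta>1,\\ \mathcal O(t^{-1})&\text{if }\theta=1,\\ o(t^{-\kappa(\theta)})&\text{if }\theta<1.\end{cases}$$

*(iii) (fast decay) If $\int_{t_0}^{+\infty}t^q\epsilon(t)\,dt<+\infty$, then $\mathcal R(t)=o(t^{-\kappa(0)})$.*

**Proof. Energy of the derivative.** Let
$$N:=\|w'\|^2+\|u'\|^2,\qquad R_1:=m\|v'\|^2+\frac{\|u'\|^2}m.$$
By (2), for $s\ge s_1$,
$$\|v\|+\frac{\|u\|}m\le C(\sqrt N+\epsilon),\qquad N\le C\Big(\frac Rm+\epsilon^2\Big). \tag{10}$$
Moreover, $\dot x=g(w'-u')$ and $v+\epsilon x=-w'+(1-k_1)v$, where $(1-k_1)v=o(1/s)$ by (4) and Theorem 3(iii). Together with (9) and the equation, this gives
$$\mathcal R(t)\le Ct^q\sqrt N+o(t^{-1}).$$
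Put $\theta:=0$ in case (iii). For $0\le\theta<1$ define
$$\Psi(s):=\frac1{sm}\Big(\frac ms\Big)^\theta\asymp t^{-2\kappa(\theta)-2q}.$$
It suffices to prove that $N$ is $\mathcal O(s^{-2})$, $o(s^{-2})$ or $o(\Psi)$, according to the case.

Differentiate (2). By (6), Lemma 2 applies to $(W,U,V)=(w',u',v')$ with
$$F_1=-k_1'v-\epsilon'x,\qquad F_2=\frac{m'}{m^2}u-k_2'v-\epsilon'x,\qquad F_3=\mu'v.$$
By (4), (10) and $|\epsilon'|\le C\epsilon/s$, we have $\|F_2\|+\|F_3\|/m\le C(\sqrt N+\epsilon)/s$. Hence
$$\tfrac12N'+\epsilon N+cR_1\le-\epsilon'\langle x,w'\rangle+C\frac m{s^2}(N+\epsilon^2). \tag{11}$$

**Slow decay.** By Lemma A.1, the hypothesis of (i) says that $\liminf s\epsilon>1$. For $Y:=s^2N$, (11) gives
$$\tfrac12Y'\le\Big(\frac1s-\epsilon+C\frac m{s^2}\Big)Y+C\epsilon\sqrt Y+Cm\epsilon^2.$$
Both $m/s^2$ and $m\epsilon^2$ are $o(\epsilon)$. Thus $Y'+c\epsilon Y\le C\epsilon$ for large $s$, and $Y$ is bounded.

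**Critical decay with $\theta\ge1$.** For $\epsilon=a/t^{q+1}$ and any $\theta>0$, Lemma A.1 gives
$$s\epsilon=\theta+\mathcal O(m/s),\qquad -s^2\epsilon'=\theta+\mathcal O(m/s). \tag{12}$$
Multiplying (11) by $s^2$, we obtain
$$\tfrac12Y'+\frac{\theta-1}sY+c\frac{s^2}m\|u'\|^2\le\theta\langle x,w'\rangle+C\frac m{s^2}(Y+1).$$
Now $\langle x,w'\rangle=\frac12(\|x\|^2)'+\langle x,u'\rangle$ and $\theta\langle x,u'\rangle\le c\frac{s^2}m\|u'\|^2+C\frac m{s^2}$. So $\widetilde Y:=Y-\theta(\|x\|^2-\|x^*\|^2)$ satisfies
$$\tfrac12\widetilde Y'+\frac{\theta-1}sY\le C\frac m{s^2}(Y+1).$$
By Theorem 3(i), $\widetilde Y-Y\to0$. If $\theta\ge1$, Gronwall's lemma shows that $Y$ is bounded. If $\theta>1$, it follows that $\widetilde Y'+\frac{2(\theta-1)}s\widetilde Y\le o(1/s)$, and Lemma A.2 gives $Y\to0$.

**Estimates on dyadic intervals.** In (ii) and (iii) the function $s\epsilon$ is bounded. In (iii) this holds because $|\epsilon'|\le C\epsilon/s$ implies $s\epsilon(s)\le C\int_s^{2s}\epsilon$. By (11), the function $M:=N+s^{-2}$ then satisfies $M'+2cR_1\le CM/s$. Therefore, for $T\ge s_1$,
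$$\max_{[T,3T]}M+\int_T^{3T}R_1\,ds\le CM(T),\qquad\text{and hence}\qquad M(2T)\le\frac CT\int_T^{2T}M\,ds. \tag{13}$$

**Fast decay.** Here $R$ is integrable. By (10) and (13),
$$M(2T)\le\frac C{Tm(T)}\int_T^{2T}R\,ds+\frac C{T^2}=o\Big(\frac1{Tm(T)}\Big),$$
which proves (iii).

**Critical decay with $\theta<1$: translates.** For $s\ge h\ge s_1$ let $\mathcal D_h:=\|\Delta w\|^2+\|\Delta u\|^2$. We show that
$$\Omega(h):=\sup_{s\ge h}\Big(\frac sh\Big)^{2\theta}\mathcal D_h(s)\longrightarrow0\quad\text{as }h\to+\infty. \tag{14}$$
By (2) and (5), Lemma 2 applies to $(W,U,V)=(\Delta w,\Delta u,\Delta v)$ with
$$F_1=-(\Delta k_1)\hat v-(\Delta\epsilon)\hat x,\qquad F_2=-\Big(\Delta\frac1m\Big)\hat u-(\Delta k_2)\hat v-(\Delta\epsilon)\hat x,\qquad F_3=(\Delta\mu)\hat v.$$
Since $s+h\le2s$, we have $\hat m\asymp m$. From (4) and $\|\hat v\|\le C/m$ we get
$$\|F_1\|\le\frac{Ch}{s^2},\qquad m\|F_2\|^2+\frac{\|F_3\|^2}m\le C\frac{h^2}{s^2}P_h,\qquad\text{where } P_h:=\hat R+\frac m{s^2}.$$
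By (8), $\int_r^{2r}P_h\,ds\le C$ for all $r\ge h$, with $C$ independent of $h$ and $r$.

By (12), $G(s):=\exp\int_1^s\epsilon\asymp s^\theta$. Lemma 2 shows that $B_h:=(G/G(h))^2\mathcal D_h$ satisfies
$$B_h'\le Ch^{1-\theta}s^{\theta-2}\sqrt{B_h}+C(s/h)^{2\theta-2}P_h.$$
Fix $K\ge1$ and integrate from $Kh$, splitting the last term over dyadic intervals. As $\theta<1$, we find for $s\ge Kh$
$$B_h(s)\le B_h(Kh)+CK^{\theta-1}\max_{[Kh,s]}\sqrt{B_h}+CK^{2\theta-2}.$$
Hence $\sup_{s\ge Kh}B_h\le2B_h(Kh)+CK^{2\theta-2}$. Since $w$ and $u$ converge strongly, $\max_{[h,Kh]}B_h\to0$ as $h\to+\infty$. Thus $\limsup_{h\to+\infty}\Omega(h)\le CK^{2\theta-2}$ for every $K$, which proves (14).

**Critical decay with $\theta<1$: interpolation.** Fix $\eta\in(0,1)$. For large $T$ take
$$h:=\eta\sqrt{Tm(T)}\in[s_1,T].$$
Taylor's formula gives $\|w'(s)\|\le h^{-1}\|\Delta w(s)\|+\int_s^{s+h}\|w''\|$. Squaring and integrating, we obtain
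$$\int_T^{2T}\|w'\|^2ds\le\frac2{h^2}\int_T^{2T}\mathcal D_h\,ds+2h^2\int_T^{3T}\|w''\|^2ds.$$
From $w''=-k_1v'-k_1'v-\epsilon x'-\epsilon'x$ we get $\|w''\|^2\le C(R_1/m+M/s^2)$. So (13) yields
$$\int_T^{3T}\|w''\|^2ds\le\frac{CM(T)}{m(T)},\qquad\int_T^{2T}\|u'\|^2ds\le Cm(T)M(T). \tag{15}$$
Insert these bounds into the second inequality of (13). Since $h^{-2}(h/T)^{2\theta}=\eta^{2\theta-2}\Psi(T)$, we arrive at
$$M(2T)\le C\Big(\eta^2+\frac{m(T)}T\Big)M(T)+C\eta^{2\theta-2}\Omega(h)\Psi(T)+\frac C{T^2},$$
with $C$ independent of $\eta$. We have $\Psi(T)\asymp\Psi(2T)$ and $T^{-2}=o(\Psi(T))$. For a sufficiently small fixed $\eta$, the continuous function $Q:=M/\Psi$ therefore satisfies $Q(2T)\le\frac12Q(T)+o(1)$ as $T\to+\infty$. Iterating this inequality shows first that $Q$ is bounded, and then that $Q\to0$. Hence $N=o(\Psi)$. ∎

**Remark 6.** Theorems 3 and 5 give statements (i)–(iii) of Theorem 1. In case (i), one has $v+\epsilon x=o(\epsilon)$ unless $p=q+1$ and $\theta=1$, whence $t^pv\to-ax^*$. In cases (ii) and (iii), the term $\epsilon x$ is $o(t^{-\kappa(\theta)-q})$.

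Theorem 5(i) also sharpens the rates of [9, Theorem 7] for general $\epsilon$. Of the hypotheses on $\epsilon$ made there, it needs only $(C_0)$, $(C_4)$ and a weaker form of $(C_1)$.

## 4 Optimality of the results

This section proves the remaining assertions of Theorem 1. The parameters $0<q<1$, $\alpha>0$, $\beta\ge0$, $\lambda>1/\alpha^2$ and $\epsilon(t)=a/t^p$ are fixed. We regard $\mathbb C$ and $\ell^2=\ell^2(\mathbb N;\mathbb C)$ as real Hilbert spaces. For a bounded sequence $\omega_n>0$, the operator
$$(Ax)_n:=i\omega_n\Big(x_n-\frac1n\Big),\qquad n\ge1, \tag{16}$$
is affine, continuous and monotone on $\ell^2$, hence maximally monotone. Its only zero is $x^*=(1/n)_n$.

**Theorem 7.** *(i) In cases (ii) and (iii) of Theorem 1, let $\phi$ be any function with $\phi(t)\to+\infty$. Then there are an operator of the form (16) and a trajectory such that*
$$\limsup_{t\to+\infty}\phi(t)\,t^{\kappa(\theta)}\|\dot x(t)\|=\limsup_{t\to+\infty}\phi(t)\,t^{\kappa(\theta)+q}\|v(t)\|=+\infty.$$

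*(ii) In case (i) of Theorem 1, every trajectory satisfies $\limsup_{t\to+\infty}t^p\|v(t)\|\ge a\|x^*\|$. Moreover, there are an operator of the form (16) and a trajectory for which $\|\dot x(t)\|=\mathcal O(t^{-1-\delta})$ fails for every $\delta>0$.*

**Proof. A planar problem.** To prove (i), first let $\mathcal H=\mathbb C$ and $Ax=i\omega(x-1)$. Then
$$v=i\omega(x-1-\mu v),\qquad |v|=\frac{\omega|x-1|}{\sqrt{1+\omega^2\mu^2}}.$$
For a large $s_2\ge s_1$, consider the solution with $w(s_2)=u(s_2)=0$. For $\eta\in(0,1)$ and large $T$, choose
$$\omega:=\frac\eta{\sqrt{Tm(T)}}.$$
In what follows, $C$ is independent of $s_2$, $\eta$ and $T$, while $o(1)$ refers to $T\to+\infty$ with $s_2$ and $\eta$ fixed. Note that $\omega m(T)\to0$ and $\omega T\to+\infty$. By (8), $|x|\le C$ on $[s_2,+\infty)$. On $[s_2,T]$ define
$$\zeta:=s^\theta e^{i\omega s}(w-1),\qquad Z:=\max_{[s_2,T]}|\zeta|,\qquad b:=s^\theta|u|.$$
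Then $s^\theta|v|\le\omega(Z+b)$. By (2) and $\epsilon\le C/s$, for $s_2$ and $T$ large,
$$b'\le\Big(\frac\theta s-\frac1m+C\omega\Big)b+C(\omega Z+s^{\theta-1})\le-\frac b{2m}+C(\omega Z+s^{\theta-1}).$$
The function $\bar b:=4Cm(\omega Z+s^{\theta-1})$ satisfies $\bar b'\ge-\bar b/s\ge-\bar b/(4m)$, so it is a supersolution of this inequality. As $b(s_2)=0$, we conclude that
$$b\le Cm(\omega Z+s^{\theta-1}). \tag{17}$$

**An oscillatory integral.** The first equation of (2) can be written as
$$\zeta'=-\theta s^{\theta-1}e^{i\omega s}+s^\theta e^{i\omega s}\rho,\qquad \rho:=(1-k_1)v+i\omega(u+\mu v)+\frac\theta su-\Big(\epsilon-\frac\theta s\Big)x.$$
By (4) and (17),
$$s^\theta|\rho|\le Cm\Big(\omega+\frac1s\Big)(\omega Z+s^{\theta-1})+Cs^\theta\Big|\epsilon-\frac\theta s\Big|.$$
The function $\chi:=m/s^2+|\epsilon-\theta/s|$ is integrable. We have $\omega^2Tm(T)=\eta^2$ and $\omega m(T)(\omega T)^\theta\le(m(T)/T)^{(1-\theta)/2}=o(1)$. Integration therefore gives
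$$J:=\omega^\theta\int_{s_2}^Ts^\theta|\rho|\,ds\le\big(C\eta^2+o(1)\big)\omega^\theta Z+o(1)+C\int_{s_2}^T(\omega s)^\theta\chi\,ds. \tag{18}$$
If $\theta=0$, the last integral is at most $\int_{s_2}^\infty\chi\,ds$. If $\theta>0$, then $\chi\le Cs^{\nu-2}$ by (12), and the integral is at most
$$CT^{-\theta(1+\nu)/2}\,(1+T^{\theta+\nu-1})\ln T=o(1).$$

For $s\in[s_2,T]$ we have $|\omega^\theta\zeta(s)+I(s)|\le J$, where
$$I(s):=(\omega s_2)^\theta e^{i\omega s_2}+\theta\int_{\omega s_2}^{\omega s}\sigma^{\theta-1}e^{i\sigma}d\sigma.$$
Recall that $\int_0^\infty\sigma^{\theta-1}e^{i\sigma}d\sigma=\Gamma(\theta)e^{i\pi\theta/2}$ for $0<\theta<1$. Hence, for all $0\le\theta<1$, we have $|I|\le C$ for large $T$, and
$$I(s)\to c_\theta:=\Gamma(1+\theta)e^{i\pi\theta/2}\ne0\quad\text{uniformly for }s\in[T/2,T].$$
If $\eta$ is small, (18) now gives $\omega^\theta Z\le C$ for large $T$. It then gives $\limsup_{T\to+\infty}J\le C\big(\eta^2+\int_{s_2}^\infty\chi\,ds\big)$. Fix $\eta$ and $s_2$ so that this bound is less than $|c_\theta|/2$. By (17), $\omega^\theta b=o(1)$ uniformly on $[T/2,T]$. So for all large $T$,
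$$\big|(\omega s)^\theta e^{i\omega s}(x(s)-1)+c_\theta\big|\le\tfrac12|c_\theta|\qquad\text{for }s\in[T/2,T]. \tag{19}$$

**Lower bounds.** We have $\omega(\omega T)^{-\theta}=\eta^{1-\theta}\sqrt{\Psi(T)}$. Thus (19) gives $|v|\ge c\sqrt{\Psi(T)}$ on $[T/2,T]$.

Again by (19), the real function $s\mapsto-\operatorname{Re}\big(\bar c_\theta e^{i\omega T}(x(s)-1)\big)$ is at least $\frac12|c_\theta|^2(\omega T)^{-\theta}$ at $s=T$, and it is negative at $s=T-\pi/\omega\ge T/2$. By the mean value theorem, $|x'|\ge c\sqrt{\Psi(T)}$ at some point of $[T/2,T]$.

Choose large $T_n\to+\infty$ such that $\phi\ge n^2$ for $s\ge T_n/2$, and use the corresponding frequencies $\omega_n$ in (16). The $n$-th coordinate of the solution with $w(s_2)=u(s_2)=0$ is $1/n$ times the planar solution for $\omega_n$. So at some point of $[T_n/2,T_n]$, both $\phi\|v\|$ and $\phi\|x'\|$ are at least $cn\sqrt{\Psi}$. Since $\sqrt\Psi\asymp t^{-\kappa(\theta)-q}$ and $\dot x=gx'$, this proves (i).

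**Proof of (ii).** If $\limsup\|v\|/\epsilon<\|x^*\|$, then (2) and $x\to x^*$ give $\langle w,x^*\rangle'\le-c\epsilon$ for large $s$. This contradicts the boundedness of $w$.

For the second assertion, note that the planar solution with $w(s_2)=u(s_2)=0$ tends to $0$ as $\omega\to0$, uniformly on compact intervals. So we can choose $\omega_n\in(0,1]$ such that, for large $n$, it has $|x|\le\frac12$ at $s=e^n$. The corresponding trajectory of (16) satisfies $\|x-x^*\|\ge1/(2\ln s)$ at these times. As $\|x(t)-x^*\|\le\int_t^\infty\|\dot x\|$, the assertion follows. ∎

We finally show that the range $2q<p\le q+1$ cannot be enlarged on either side. In the first statement below, the requirement $t^{2q}\epsilon(t)\to0$ is dropped. It played no role in the derivation of (2).

**Theorem 8.** *(i) If $p\le2q$ and $x^*\ne0$, then no trajectory converges strongly to $x^*$.*

*(ii) If $p>q+1$, then there are a maximally monotone operator on $L^2(\mathbb R)$ with $0\in S$ and a trajectory such that $x(t)\to0$ weakly and $\|x(t)\|\to1$.*

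**Proof.** (i) Suppose that $x\to x^*$. Then $mv\to0$, whereas $m\epsilon\ge c$. So $\langle w,x^*\rangle'\le-c/m$ for large $s$. Hence $\langle w,x^*\rangle\to-\infty$, and consequently $\langle u,x^*\rangle\to-\infty$. Since $mx'=u-\beta gv$, we get $\langle x,x^*\rangle'\le-1/m$ for large $s$. This contradicts the convergence of $x$.

(ii) **The curve.** Let $\mathbf e(\tau)\in L^2(\mathbb R)$ be the function $\xi\mapsto(4/\pi)^{1/4}e^{-2(\xi-\tau)^2}$. The curve $\mathbf e$ is smooth, its derivatives are bounded, it tends weakly to $0$, and $\langle\mathbf e(\tau),\mathbf e(\tau+h)\rangle=e^{-h^2}$. For $\tau=\ln t\ge1$ put
$$r(\tau):=1+\frac1\tau,\qquad x:=r(\tau)\mathbf e(\tau),\qquad V:=-\frac\alpha{t^q}\dot x=-\alpha e^{-(q+1)\tau}\frac{dx}{d\tau}.$$
Let $v$ be a solution of $\beta\dot v+v=-(\ddot x+\alpha t^{-q}\dot x+\epsilon x)$, and set $y:=x-\lambda(t)v$.

The $j$-th time derivative of the right-hand side of this equation is $\mathcal O(t^{-1-q-j})$. The same then holds for $v$: this is trivial if $\beta=0$, and follows from variation of constants applied to the differentiated equation if $\beta>0$. With $\delta:=\min\{1-q,p-q-1\}>0$, we obtain
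$$y=x+\rho_1,\qquad v=V+\rho_2,$$
where $\rho_1=-\lambda(t)v$ and its $\tau$-derivative are $\mathcal O(e^{-\delta\tau})$, while $\rho_2=-\ddot x-\epsilon x-\beta\dot v$ and its $\tau$-derivative are $\mathcal O(e^{-(q+1+\delta)\tau})$.

**Monotonicity.** Let $\Delta$ now denote the increment from $\tau$ to $\tau+h$. Put $h_1:=\min\{1,h\}$, $k:=e^{-h^2}$, $\vartheta:=e^{-(q+1)h}$ and $\hat r:=r(\tau+h)$. Direct computation gives
$$\frac{e^{(q+1)\tau}}\alpha\langle\Delta V,\Delta x\rangle=2(1-\vartheta)hk\,r\hat r+\frac{r-\hat rk}{\tau^2}+\vartheta\,\frac{\hat r-rk}{(\tau+h)^2}.$$
We have $r-\hat rk\ge(r-\hat r)+(1-k)$ and $\hat r-rk\ge-(r-\hat r)$, with $r\ge\hat r$. So the right-hand side is at least $(1-k)/\tau^2\ge h_1^2/(2\tau^2)$. Furthermore,
$$\|\Delta x\|\le Ch_1,\quad \|\Delta V\|\le Ce^{-(q+1)\tau}h_1,\quad \|\Delta\rho_1\|\le Ce^{-\delta\tau}h_1,\quad \|\Delta\rho_2\|\le Ce^{-(q+1+\delta)\tau}h_1.$$
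Consequently
$$\langle\Delta v,\Delta y\rangle\ge e^{-(q+1)\tau}h_1^2\Big(\frac\alpha{2\tau^2}-Ce^{-\delta\tau}\Big)\ge0$$
for all large $\tau$ and all $h>0$.

Thus $\{(y(t),v(t)):t\ge t_1\}$ is a monotone set for some $t_1\ge t_0$. Let $A$ be a maximally monotone extension of it. Then $v(t)=A_{\lambda(t)}(x(t))$, so $x$ solves (DIN-AVD-TIKH) on $[t_1,+\infty)$, and it extends backwards to a trajectory. Since $y(t)\to0$ weakly and $v(t)\to0$ strongly, $0\in S$. By construction $x(t)\to0$ weakly and $\|x(t)\|\to1$. ∎

## 5 Nonsmooth convex optimization

Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous with $\operatorname{argmin}f\ne\emptyset$, and take $A=\partial f$. The Moreau envelope $f_\mu$ satisfies $\nabla f_\mu=A_\mu$, $\partial_\mu f_\mu=-\frac12\|\nabla f_\mu\|^2$ and $\min f\le f\circ\operatorname{prox}_{\mu f}\le f_\mu$. The next result improves the rate $o(t^{-2q})$ that [9, Theorems 10 and 11] give for the values when $q<1$ and $\epsilon(t)=a/t^p$.

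**Theorem 9.** *Let $A=\partial f$, and let the parameters be as in Theorem 1. Then, along every trajectory, both $f_{\lambda(t)}(x(t))-\min f$ and $f(\operatorname{prox}_{\lambda(t)f}(x(t)))-\min f$ are $o(t^{-\min\{p,q+1\}})$.*

**Proof.** Let $\mathcal F:=f_\mu(x)-\min f$. By convexity, $0\le\mathcal F\le\langle v,x-x^*\rangle$. For $p<q+1$ the claim therefore follows from Theorem 1(i).

Let $p\ge q+1$. The proof of Theorem 5 gives $M=o(1/(sm))$ in all cases, hence $R=o(1/s)$ by (10). By (2),
$$k_1\langle v,x-x^*\rangle=-\tfrac12\big(\|w-x^*\|^2\big)'-k_1\langle v,u\rangle-\epsilon\langle x,w-x^*\rangle.$$
Here $\|w-x^*\|$ has a limit and $|\langle v,u\rangle|\le R$. Moreover, either $\epsilon$ is integrable in $s$, or $s\epsilon$ is bounded and $w\to x^*$. It follows that $\int_T^{2T}\mathcal F\,ds\to0$.

On the other hand,
$$\mathcal F'\le\langle v,x'\rangle=\langle v,-k_1v-\epsilon x-u'\rangle\le C(\epsilon^2+\|u'\|^2).$$
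By (13), the integral of the last expression over $[T,2T]$ is at most $Cm(T)M(T)=o(1/T)$. Hence
$$\mathcal F(2T)\le\frac1T\int_T^{2T}\mathcal F\,ds+o(1/T)=o(1/T),$$
and the claim follows from $s\asymp t^{q+1}$. ∎

## A Appendix

**Lemma A.1.** *If $q=1$ and $\alpha>1$, then $g(t)=t/(\alpha-1)$. If $0<q<1$, then $0\le\dot g=\mathcal O(t^{q-1})$, $\ddot g=\mathcal O(t^{q-2})$, and*
$$g(t)=\frac{t^q}\alpha\big(1+\mathcal O(t^{q-1})\big),\qquad s(t)=\frac{t^{q+1}}{\alpha(q+1)}\big(1+\mathcal O(t^{q-1})\big).$$

**Proof.** The first case is a direct computation. For $q<1$, the substitution $\sigma=\frac\alpha{1-q}(r^{1-q}-t^{1-q})$ gives $g(t)=\alpha^{-1}t^q\Phi(t^{q-1})$, where
$$\Phi(\xi):=\int_0^\infty e^{-\sigma}\Big(1+\frac{(1-q)\sigma\xi}\alpha\Big)^{q/(1-q)}d\sigma.$$
The function $\Phi$ is smooth and increasing on $[0,+\infty)$, with $\Phi(0)=1$. Since $\dot g=\Phi(t^{q-1})-1$, all the assertions follow. ∎

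**Lemma A.2.** *Let $b\ge0$ be continuous with $\int^\infty b=+\infty$. If $\varphi$ is locally absolutely continuous and $\varphi'+b\varphi\le b\gamma$ almost everywhere on a half-line, then $\limsup\varphi\le\limsup\gamma$.*

**Proof.** If $\gamma\le\bar\gamma$ on $[r,+\infty)$, then $(\varphi-\bar\gamma)\exp\int_r^sb$ is nonincreasing there. ∎

We also used the continuous form of Opial's lemma, as stated in [9, Lemma A.5].

**Lemma A.3.** *If $\|x(t)-z\|$ has a finite limit for each $z$ in a nonempty set $S$, and every weak sequential cluster point of $x(t)$ lies in $S$, then $x(t)$ converges weakly to a point of $S$.*
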